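# RoPE Dispersion Beyond Rank One: A Spectral Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotary Positional Embedding (RoPE) spreads out the tight key and query clusters of an attention head. Wertheimer et al. (2026) proved that it multiplies stable rank by a factor between $2$ and the head width $d$, for matrices of rank exactly one and in the limit of infinite input length. We remove both restrictions. First, we find the limiting spectrum at any rank. Second, we settle the approximately rank-one case that they left open. If a regular leading component holds a share $\rho\ge 4/5$ of the energy, the limiting factor is at least $2\rho/(1+\sqrt{1-\rho^2})$ for every residual. This bound is sharp, and below $4/5$ RoPE can lower the stable rank. Third, for any cloud with its rows in typical order, we determine the stable rank at finite length up to an absolute constant. Finally, for standard frequencies, we show that the slowest approach to the limit is asymptotically a staircase, with plateaus at $1/2,2/3,3/4,\dots$ of the limiting value.

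## 1 Introduction

Most current language models encode position with RoPE (Su et al., 2021), which rotates keys and queries through angles proportional to their token index. These models often fail beyond their training length. Wertheimer et al. (2026) offer a geometric explanation: keys and queries occupy separate clusters, long inputs let RoPE disperse the clusters, and the attention sink then stops working.

Their main theorem measures dispersion by the stable rank $\mathrm{srank}(X)=\|X\|_F^2/\|X\|_2^2$. Let $X=uv^\top\in\mathbb R^{n\times d}$, with $\|v\|_2=1$, $u_j=\Theta(1)$ and $\sum_j|u_{j+1}^2-u_j^2|=o(n)$. Writing $\mathcal R$ for RoPE, they show that the *gain* satisfies

$$\Gamma(X):=\frac{\mathrm{srank}(\mathcal R(X))}{\mathrm{srank}(X)}\longrightarrow\frac{2}{\max_k\alpha_k^2}\in[2,d]\qquad(n\to\infty),\tag{1}$$

where $\alpha_k$ is the norm of $v$ in the $k$-th rotation plane.

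Two gaps separate (1) from their measurements. The measured clouds are not rank one: in Llama3 the leading component holds roughly three quarters of the energy on average. Also, (1) does not say how long the input must be, or what happens before that length.

Theorems 1 and 2 address rank. The first extends (1) to any rank under a non-resonance condition. The second gives the exact worst case when nothing is assumed about the structure of the residual. Theorems 3 and 4 address length, with a formula valid up to constants and an asymptotically exact profile of the approach to the limit.

## 2 Background and Related Work

**Rotary Embedding.** Let $d$ be even and $1\ge\theta_1>\dots>\theta_{d/2}>0$. Let $R$ be the block-diagonal matrix that rotates plane $k$ by $\theta_k$. If $X$ has rows $x_j$, then $\mathcal R(X)$ has rows $R^jx_j$, so the Frobenius norm is unchanged. The *standard schedule* with base $\theta>1$ is $\theta_k=\theta^{-2(k-1)/d}$. With $x^{(k)}$ the part of $x$ in plane $k$, put

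$$p_k=\frac{\sum_j\|x_j^{(k)}\|_2^2}{\|X\|_F^2},\qquad \rho(X)=\frac{\|X\|_2^2}{\|X\|_F^2}.$$

These are the energy shares of plane $k$ and of the leading principal component.

**Spectra of Keys and Queries.** The closest result is (1), and our proof of Theorem 1 builds on its Gram matrix and Abel summation argument. Cheng et al. (2026) also observe nearly rank-one keys and queries. Krishnan and Schulz (2026) measure the flattening of key spectra under RoPE. Zhang (2026) uses a RoPE-aware covariance for low-rank key indexing.

**Finite-Length Bounds.** Wu et al. (2026) control the Gram matrix of rotary exponentials through the smallest frequency gap, in order to study attention scores. Such estimates belong to the theory of the large sieve (Montgomery, 1978). For rank one, Theorem 3 reduces to a known form of that principle (Donoho and Logan, 1992). Our version is matrix-valued; Gabardo and Lai (2016) study related densities of matrix-valued measures. Theorem 4 finds the sharp constant for geometric frequencies, which the smallest-gap bound does not give.

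**Borrowed Techniques.** Lemma 1 is a covering argument in the tradition of Erdős and Taylor (1957). We also use the Schur product theorem, the perturbation argument of Duffin and Eachus (1942), and a matrix Bernstein inequality of Mackey et al. (2014).

## 3 Analysis

In this section $d$ and the frequencies are fixed and $n\to\infty$. All proofs are in the appendix.

### 3.1 Clouds of Any Rank

Let $x_1,x_2,\dots$ be a bounded sequence in $\mathbb R^d$. Let $X$ hold its first $n$ terms, and assume $\liminf\|X\|_F^2/n>0$. The rows could undo RoPE by oscillating in step with it. We record the frequencies at which they oscillate in the *resonance set*

$$\mathcal E=\Big\{\xi\in(0,2]:\ \frac1n\sum_{j\le n}e^{ij\xi}x_jx_j^\top\not\to0\Big\}.$$

**Lemma 1.** *The set $\mathcal E$ always has Hausdorff dimension zero. It is empty if $\sum_{j<n}\|x_{j+1}x_{j+1}^\top-x_jx_j^\top\|_2=o(n)$.*

**Theorem 1.** *If none of the numbers $\theta_k\pm\theta_l$ lies in $\mathcal E$, then*

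$$\frac{\mathcal R(X)^\top\mathcal R(X)}{\|X\|_F^2}=\frac12\,\mathrm{Diag}(p_1I_2,\dots,p_{d/2}I_2)+o(1),\qquad \Gamma(X)=\frac{2\rho(X)}{\max_kp_k}+o(1).$$

*The main term of $\Gamma(X)$ lies between $\max\{1,2\rho(X)\}$ and $d\rho(X)$.*

Under the hypotheses of (1) we have $\mathcal E=\emptyset$, $\rho(X)=1$ and $p_k=\alpha_k^2$, so (1) is a special case.

Now fix the rows and multiply all frequencies by a common factor $\lambda\in(0,1]$. By Lemma 1, Theorem 1 applies for all $\lambda$ outside a set of dimension zero. This needs no assumption on rank or total variation.

### 3.2 The Impact of an Arbitrary Residual

A trained model can adapt its keys to its frequencies, so we also want a guarantee that allows resonance. Let $v$ be a top right singular vector of $X$, and write

$$X=uv^\top+Y,\qquad u=Xv,\qquad Yv=0.$$

All of these may depend on $n$. Call the leading component *regular* if

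$$\sum_{j\le n}u_j^2e^{ij\xi}=o(\|u\|_2^2)\quad\text{for every }\xi\notin2\pi\mathbb Z.\tag{2}$$

The hypotheses on $u$ in (1) imply (2). We impose no regularity on $Y$.

The triangle inequality applied to (1) guarantees a gain above $1$ only when $\rho(X)$ exceeds about $0.92$. The exact answer comes from optimizing over $Y$, which leads to the following extremal problem.

**Lemma 2 (informal).** *Let $\mu\ge1/3$. Among sums $c$ of rotary cosines with total amplitude at most one, a single cosine maximizes the mean of $c^2/(\mu+c^2)$.*

The difficulty is that one frequency may be a harmonic of another. We do not assume that the frequencies are rationally independent, since standard schedules need not be.

**Theorem 2.** *Suppose every $\theta_k/\pi$ is irrational, as it is for the standard schedule with an integer base.*

*(a) If the leading component is regular and $\rho(X)\to\rho\in[4/5,1]$, then*

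$$\liminf_{n\to\infty}\Gamma(X)\ \ge\ \gamma(\rho):=\frac{2\rho}{1+\sqrt{1-\rho^2}}.$$

*(b) For every $\rho\in(1/2,1]$ there are matrices with bounded rows, $u=(1,\dots,1)^\top$ and $\rho(X)\to\rho$, such that $\limsup\Gamma(X)\le\gamma(\rho)$.*

The function $\gamma$ is increasing, with $\gamma(1)=2$ and $\gamma(4/5)=1$. Hence **$4/5$ is the exact energy share above which RoPE must increase stable rank.** At $\rho=3/4$, a non-resonant cloud gains a factor of at least $3/2$ by Theorem 1, while a resonant residual can push the gain below $0.91$.

## 4 Method

We now estimate stable rank at a given length. In this section frequencies may repeat or vanish, so partial RoPE is included. Put

$$\Sigma=\frac{X^\top X}{\|X\|_F^2},\qquad\Phi_n(\Sigma)=\frac1n\sum_{j=1}^nR^j\Sigma R^{-j},\qquad s_n(\Sigma)=\frac1{\|\Phi_n(\Sigma)\|_2}\in[1,d].$$

If all rows are equal, then $\mathrm{srank}(\mathcal R(X))=s_n(\Sigma)$. If $X=uv^\top$, termwise comparison shows that the two agree within the factor $\max u_j^2/\min u_j^2$. In general the order of the rows matters, but $s_n$ describes most orders of any matrix.

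**Lemma 3.** *Let $X\ne0$ satisfy $\max_j\|x_j\|_2^2\le\Lambda\|X\|_F^2/n$, and put its rows in uniformly random order. For $0<\varepsilon\le1$,*

$$\Pr\Big[\Big|\frac{s_n(\Sigma)}{\mathrm{srank}(\mathcal R(X))}-1\Big|>\varepsilon\Big]\le2d\exp\Big(-\frac{\varepsilon^2n}{18\Lambda s_n(\Sigma)}\Big).$$

Over $\mathbb C$, the matrix $R$ has an orthonormal eigenbasis with signed frequencies $\pm\theta_k$. For a closed interval $I$, let $P_I$ project onto the eigenvectors whose frequency lies in $I$.

**Lemma 4 (informal).** *The norm of $\Phi_n(\Sigma)$ is controlled by the restrictions $P_I\Sigma P_I$ to short frequency intervals.*

**Theorem 3.** *Let $\beta_n=\max_{|I|=2\pi/n}\|P_I\Sigma P_I\|_2$. For every $n\ge2$, every $d$, every schedule and every $\Sigma$,*

$$\frac1{4\beta_n}\le s_n(\Sigma)\le\frac2{\beta_n}.$$

For rank one, $\beta_n$ is the largest total weight in an interval of length $2\pi/n$, where each of $\pm\theta_k$ has weight $\alpha_k^2/2$. So at finite length, the heaviest plane in (1) is replaced by the heaviest group of frequencies that $n$ tokens cannot tell apart.

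## 5 Results

**Approach to the Limit.** Take the standard schedule, and write $\theta_{\min}=\theta_{d/2}$. Let $s_\infty(\Sigma)=2/\max_kp_k$, where $p_k$ is the trace of the $k$-th diagonal block of $\Sigma$. Define

$$N=\frac{\pi d}{\theta_{\min}\ln\theta},\qquad S(t)=\inf_{\tau\ge t}\frac{\tau}{\lceil\tau\rceil}=\min\Big\{\frac t{\lceil t\rceil},\frac{\lceil t\rceil}{\lceil t\rceil+1}\Big\}.$$

**Theorem 4.** *Suppose $\theta_{\min}\le1/3$ and $n\theta_{\min}$ exceeds an absolute constant. Then $s_n(\Sigma)\le s_\infty(\Sigma)$ for every real positive semidefinite $\Sigma$ of trace one, and*

$$\min_\Sigma\frac{s_n(\Sigma)}{s_\infty(\Sigma)}=S(n/N)\Big(1+O\big((n\theta_{\min})^{-1/5}\big)\Big),$$

*with an absolute implied constant. The minimum is attained when $X$ is the all-ones matrix, for which the ratio equals $\mathrm{srank}(\mathcal R(X))/d$.*

In particular, if $d/\ln\theta\to\infty$ and $n/N\to t>0$, the all-ones cloud has stable rank $(S(t)+o(1))d$. The profile alternates between ramps and plateaus:

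| $t$ | $(0,\frac12]$ | $[\frac12,1]$ | $[1,\frac43]$ | $[\frac43,2]$ | $[2,\frac94]$ | $[\frac94,3]$ |
|---|---|---|---|---|---|---|
| $S(t)$ | $t$ | $1/2$ | $t/2$ | $2/3$ | $t/3$ | $3/4$ |

In this regime the smallest-gap large sieve gives the lower bound $t/(t+1)$. Theorem 4 improves on it at every non-integer $t$ and supplies the matching upper bound.

**Practical Lengths.** Wertheimer et al. compare schedules numerically on the all-ones cloud. Their RoPE-ID schedule leaves half of the planes fixed, and gives the others geometric frequencies from $2\pi/32$ down to $4\pi/4096$. The contrast they plot can now be proved.

**Corollary 1.** *Let $X$ be the all-ones matrix and $n\ge2$.*

*(a) For the standard schedule,*

$$\frac1{\mathrm{srank}(\mathcal R(X))}=\Big(1-\frac{\ln n}{\ln\theta}\Big)_++O\Big(\frac1d+\frac1{\ln\theta}\Big).$$

*(b) For RoPE-ID with $d=128$, we have $1.98\le\mathrm{srank}(\mathcal R(X))\le2$ for all $n\ge4096$.*

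For the Llama3 parameters $d=128$ and $\theta=5\cdot10^5$, the length $N$ is about $1.2\cdot10^7$. At $n=65536$, fifteen planes have $\theta_k\le\pi/n$. Theorem 3 then bounds the stable rank of the all-ones cloud by $128/15<9$, whereas the limit in (1) is $128$.

## 6 Discussion

Dispersion under RoPE does not depend on exact rank one. It follows from non-resonance, or from a regular leading component holding more than $4/5$ of the energy. At practical lengths, its size is governed by the energy in unresolved frequencies and can be far below the limit.

Some limitations remain. Below $\rho=4/5$ we show that the guarantee fails, but we do not identify the worst gain. Lemma 3 concerns typical row orders, and we have not tested whether natural text behaves like one. The error term in Theorem 4 is not optimized and does not certify visible plateaus at $d=128$.

## A Appendix

### A.1 Theoretical Analysis of Clouds of Any Rank

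Throughout, $G=\mathcal R(X)^\top\mathcal R(X)=\sum_jR^jx_jx_j^\top R^{-j}$. The vectors $(1,\mp i)^\top/\sqrt2$, placed in each plane, form an orthonormal basis $(e_\nu)$ of $\mathbb C^d$. They satisfy $Re_\nu=e^{i\omega_\nu}e_\nu$ with $\omega_\nu=\pm\theta_k$. For real $x$ and $e_\nu$ in plane $k$,

$$|e_\nu^*x|^2=\tfrac12\|x^{(k)}\|_2^2.\tag{3}$$

*Proof of Lemma 1.* It suffices to treat one entry $a_j$ of $x_jx_j^\top$, scaled so that $|a_j|\le1$. Put $A_n(\xi)=\frac1n\sum_{j\le n}a_je^{ij\xi}$. Abel summation gives

$$n|A_n(\xi)|\le\frac{|a_n|+\sum_{j<n}|a_{j+1}-a_j|}{|\sin(\xi/2)|}.$$

This proves the second claim. Applied to $u_j^2$, it also shows that the hypotheses of (1) imply (2).

For the first claim, fix $0<\varepsilon<1$ and let $U_n=\{\xi\in(0,2]:|A_n(\xi)|\ge\varepsilon\}$. Since $|A_n'|\le n$, we have $|A_n|\ge\varepsilon/2$ within distance $\varepsilon/(2n)$ of $U_n$. Parseval gives $\int_{-\pi}^\pi|A_n|^2\le2\pi/n$. So a maximal $(\varepsilon/n)$-separated subset of $U_n$ has at most $8\pi\varepsilon^{-3}$ points, and that many intervals of length $2\varepsilon/n$ cover $U_n$.

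Let $n_h=\lceil(1+\varepsilon)^h\rceil$. For $n_h\le n<n_{h+1}$ we have $|A_n-A_{n_h}|\le2(n-n_h)/n\le2\varepsilon$. Thus any $\xi\in(0,2]$ with $\limsup|A_n(\xi)|>3\varepsilon$ lies in infinitely many $U_{n_h}$. Since $\sum_hn_h^{-\sigma}<\infty$ for every $\sigma>0$, these $\xi$ form a set of dimension zero. Take the union over $\varepsilon=1/2,1/3,\dots$. ∎

*Proof of Theorem 1.* In the eigenbasis,

$$e_\nu^*Ge_{\nu'}=e_\nu^*\Big(\sum_je^{ij(\omega_\nu-\omega_{\nu'})}x_jx_j^\top\Big)e_{\nu'}.$$

For $\nu\ne\nu'$ this is $o(n)$, because $|\omega_\nu-\omega_{\nu'}|\in(0,2]\setminus\mathcal E$. By (3), both diagonal entries belonging to plane $k$ equal $p_k\|X\|_F^2/2$. This proves the matrix formula.

Hence $\|G\|_2/\|X\|_F^2=\max_kp_k/2+o(1)$. The remaining claims follow from $2/d\le\max_kp_k\le\min\{1,2\rho(X)\}$. ∎

### A.2 Theoretical Analysis of Arbitrary Residuals

Write $\mathbb M g=\lim\frac1n\sum_{j\le n}g_j$. This mean exists for uniform limits of trigonometric polynomials in $j$, and $\mathbb Me^{ij\xi}=0$ unless $\xi\in2\pi\mathbb Z$. For $0<r<1$, put

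$$\mu=\frac{(1-r)^2}{4r},\qquad f(z)=\frac z{\mu+z}.$$

The function $f$ is increasing and concave on $[0,\infty)$.

**Lemma 2 (formal).** *Suppose every $\theta_k/\pi$ is irrational. Let $c_j=\sum_ka_k\cos(j\theta_k+\varphi_k)$, with $a_k\ge0$ and $\sum_ka_k\le1$. If $r\le1/3$, then*

$$\mathbb Mf(c^2)\le\frac{2r}{1+r}.$$

*For a single cosine of amplitude one, equality holds for every $0<r<1$.*

*Proof.* **A single cosine.** We have $4r(\mu+\cos^2\phi)=1+r^2+2r\cos2\phi$. The Poisson kernel expansion is

$$\frac{1-r^2}{1+r^2+2r\cos2\phi}=\sum_{h\in\mathbb Z}(-r)^{|h|}e^{2ih\phi}.\tag{4}$$

For $\phi=j\theta_k+\varphi_k$, only the term $h=0$ has nonzero mean. So $\mathbb Mf(\cos^2\phi)=1-\frac{1-r}{1+r}=\frac{2r}{1+r}$.

**Spread amplitudes.** If $\sum a_k^2\le1-r$, then $\mathbb Mc^2\le(1-r)/2$. Jensen's inequality gives $\mathbb Mf(c^2)\le f(\frac{1-r}2)=\frac{2r}{1+r}$.

**One dominant amplitude.** Otherwise $\sum a_k^2>2/3$. Let $a=a_k$ be the largest amplitude, and put $\phi=j\theta_k+\varphi_k$. Then $a>2/3$ and $a^2+(1-a)^2>2/3$. It follows that

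$$\kappa:=\frac{1-a}a<2-\sqrt3<0.27.$$

Squaring (4) shows that $f'(\cos^2\phi)$ is a positive multiple of

$$w=\sum_{h\in\mathbb Z}(-1)^hW_{|h|}e^{2ih\phi},\qquad W_h=\frac{r^h\big(h+1-(h-1)r^2\big)}{(1-r)^2}>0.$$

Put $D_h=W_h-W_{h+1}=r^h(h+1+hr)$. The $W_h$ therefore decrease, and

$$w\cos\phi=\sum_{h\ge0}(-1)^hD_h\cos\big((2h+1)\phi\big).\tag{5}$$

Since $r\le1/3$,

$$D_0=1,\qquad D_1\le\tfrac79,\qquad D_h\le\tfrac{11}{27}\ \ (h\ge2),\qquad W_1\le\tfrac32.$$

Define $\langle g,g'\rangle_w=2\mathbb M[wgg']$. By (5), $\|\cos\phi\|_w=1$. Concavity gives

$$f(c^2)\le f(\cos^2\phi)+f'(\cos^2\phi)(c^2-\cos^2\phi),$$

so it suffices to prove $\|c\|_w\le1$.

The sequence $c$ is a convex combination of $a\cos\phi$ and the sequences $a\cos\phi+(1-a)\cos\psi$, where $\psi=j\theta_l+\varphi_l$ and $l\ne k$. It is enough to bound one of the latter. Put $\chi=\langle\cos\phi,\cos\psi\rangle_w$ and $Q=\|\cos\psi\|_w^2$. Expanding the square shows that its norm is at most one if

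$$\kappa(Q-1)\le2(1-\chi).\tag{6}$$

**Bounding the harmonics.** Since $W_0-W_1=1$,

$$Q-1=W_1+\mathbb M[w\cos2\psi].$$

The multiples of $\theta_k$ are distinct modulo $2\pi$. So at most one $h$ satisfies $2h\theta_k\equiv2\theta_l$, and this $h$ is nonzero. Hence $|\mathbb M[w\cos2\psi]|\le W_1$ and $Q-1\le3$. If $\chi\le5/9$, then (6) follows from $0.81<8/9$.

Suppose $\chi>5/9$. By (5), $\theta_l\equiv\pm(2h+1)\theta_k\pmod{2\pi}$ for some $h\ge0$. Here $h\ne0$, because $0<|\theta_l\pm\theta_k|\le2$. Thus $\cos\psi=\cos((2h+1)\phi+\zeta)$ for a constant $\zeta$, and $\chi=(-1)^hD_h\cos\zeta$.

The bounds on $D_h$ force $h=1$ and $|\cos\zeta|>5/7$. Then $\cos2\zeta>0$, and

$$\mathbb M[w\cos2\psi]=-W_3\cos2\zeta<0.$$

So $Q-1\le3/2$ and $\chi\le7/9$. Now (6) follows from $0.405<4/9$. ∎

*Proof of Theorem 2.* **The lower bound.** Write $x_j=u_jv+y_j$ with $y_j\perp v$. For a unit vector $b$, put $c_j=\langle b,R^jv\rangle$. Then

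$$\langle b,R^jx_j\rangle^2\le\Big(|u_jc_j|+\|y_j\|_2\sqrt{1-c_j^2}\Big)^2\le(1+\mu)\big(u_j^2f(c_j^2)+\|y_j\|_2^2\big).\tag{7}$$

The second step is Cauchy–Schwarz against the vector $\big(\sqrt{\mu+c_j^2},\sqrt{1-c_j^2}\big)$.

Take $b$ to be a top right singular vector of $\mathcal R(X)$. Pass to a subsequence that realizes $\limsup\|G\|_2/\|X\|_F^2$ and along which $b$ and $v$ converge. Replacing them by their limits changes $f(c_j^2)$ by $o(1)$, uniformly in $j$. After this replacement, $c$ has the form in Lemma 2, with $a_k=\|b^{(k)}\|_2\|v^{(k)}\|_2$ and $\sum a_k\le1$.

By Weierstrass approximation, $f(c_j^2)$ is a uniform limit of trigonometric polynomials in $j$. So (2) gives $\sum_ju_j^2f(c_j^2)/\|u\|_2^2\to\mathbb Mf(c^2)$. Summing (7) and applying Lemma 2, we obtain for every $r\le1/3$

$$\limsup\frac{\|G\|_2}{\|X\|_F^2}\le(1+\mu)\Big(\frac{2r\rho}{1+r}+1-\rho\Big)=\frac12+\frac{1-\rho}{4r}+\frac{(1+\rho)r}4.\tag{8}$$

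Choose $r=\sqrt{(1-\rho)/(1+\rho)}$, which is at most $1/3$ when $\rho\ge4/5$. If $\rho=1$, let $r\to0$ instead. The right side becomes $(1+\sqrt{1-\rho^2})/2$. Since $\Gamma(X)=\rho(X)\|X\|_F^2/\|G\|_2$, this proves (a).

**Sharpness.** For $\rho=1$, take constant rows in one plane and apply Theorem 1. For $1/2<\rho<1$, define $r$ by the same formula and put $\phi_j=j\theta_1$. Let $x_j=(1,z_j,0,\dots,0)^\top$, where

$$z_j=-\frac{\cos\phi_j\sin\phi_j}{\mu+\cos^2\phi_j}=2\sum_{h\ge1}(-r)^h\sin2h\phi_j.$$

Then $\mathbb Mz=0$ and $\mathbb Mz^2=2r^2/(1-r^2)=(1-\rho)/\rho<1$. Hence $\rho(X)\to\rho$.

With $b=v=(1,0,\dots,0)^\top$ and $u_j=1$, both steps of (7) are equalities. By the equality case of Lemma 2,

$$\frac{\|\mathcal R(X)b\|_2^2}{\|X\|_F^2}\to\frac{1+\sqrt{1-\rho^2}}2.$$

Finally, subtract from $z_1,\dots,z_n$ their average, which is $o(1)$. This changes no limit. For large $n$ it makes $v$ exactly the top singular vector, with $u=(1,\dots,1)^\top$. ∎

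### A.3 Theoretical Analysis at Finite Length

*Proof of Lemma 3.* We use Corollary 10.3 of Mackey et al. (2014). It concerns Hermitian $d\times d$ matrices $(A_{jl})_{j,l\le n}$ that sum to zero and have norm at most $\Lambda$. For a uniformly random permutation $\varpi$ and $y\ge0$, it states that

$$\Pr\Big[\lambda_{\max}\Big(\sum_jA_{j\varpi(j)}\Big)\ge y\Big]\le d\exp\Big(\frac{-y^2}{12\sigma^2+4\sqrt2\Lambda y}\Big),\qquad\sigma^2=\frac1n\Big\|\sum_{j,l}A_{jl}^2\Big\|_2.$$

Scale $X$ so that $\|X\|_F^2=n$, and take $A_{jl}=R^j(x_lx_l^\top-\Sigma)R^{-j}$. The hypotheses hold, and $\sum_jA_{j\varpi(j)}=G-n\Phi_n(\Sigma)$ for the permuted matrix. Moreover,

$$\frac1n\sum_l(x_lx_l^\top-\Sigma)^2=\frac1n\sum_l\|x_l\|_2^2\,x_lx_l^\top-\Sigma^2\preceq\Lambda\Sigma,$$

so $\sigma^2\le\Lambda n/s_n$. Apply the inequality to $\pm A_{jl}$ with $y=\varepsilon n/s_n$, and use $\|G\|_2=n/\mathrm{srank}(\mathcal R(X))$. ∎

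For any Hermitian $\Sigma\succeq0$, write $B_n(\Sigma)=n\|\Phi_n(\Sigma)\|_2$. Let $g_\ell(\xi)=\ell^{-1/2}\sum_{h=0}^{\ell-1}e^{ih\xi}$. The function $|g_\ell|^2$ has mean one and is at most $1/(\ell\sin^2(\xi/2))$. So for $0<H\le\pi$,

$$\frac1{2\pi}\int_{-H}^H|g_\ell|^2\ge1-\frac{2\cot(H/2)}{\pi\ell}\ge1-\frac4{\pi\ell H}.\tag{9}$$

**Lemma 4 (formal).** *For every Hermitian $\Sigma\succeq0$, every integer $\ell\ge1$ and every $0<H\le\pi/2$,*

$$\Big(1-\frac4{\pi\ell H}\Big)B_n(\Sigma)\le\max_{|I|=2H}B_{n+\ell}(P_I\Sigma P_I).$$

*Proof.* The map $A(z_1,\dots,z_n)=\sum_jR^j\Sigma^{1/2}z_j$ satisfies $AA^*=n\Phi_n(\Sigma)$. Therefore

$$B_n(\Sigma)=\max_F\sum_\nu|e_\nu^*\Sigma^{1/2}F(\omega_\nu)|^2,$$

where $F(\xi)=\sum_{j=1}^ne^{ij\xi}z_j$ and $\|F\|^2:=\frac1{2\pi}\int_{-\pi}^\pi\|F(\xi)\|_2^2\,d\xi=1$. Since $P_I$ commutes with $R$, restricting the sum to $\omega_\nu\in I$ gives the same formula for $B_n(P_I\Sigma P_I)$.

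Take a maximizer $F$ and set $F_y(\xi)=F(\xi)g_\ell(\xi-y)$. Its exponents lie in $\{1,\dots,n+\ell\}$, so

$$\sum_{\nu:\,|\omega_\nu-y|\le H}|e_\nu^*\Sigma^{1/2}F(\omega_\nu)|^2\,|g_\ell(\omega_\nu-y)|^2\le\|F_y\|^2\max_{|I|=2H}B_{n+\ell}(P_I\Sigma P_I).$$

Average over $y\in[-\pi,\pi]$, which contains every interval $[\omega_\nu-H,\omega_\nu+H]$. The average of $\|F_y\|^2$ is one, and (9) bounds the left side from below. ∎

*Proof of Theorem 3.* We show that $\beta_n/2\le\|\Phi_n(\Sigma)\|_2\le4\beta_n$ for every Hermitian $\Sigma\succeq0$.

**Upper bound.** Apply Lemma 4 with $\ell=n$ and $H=\pi/n$. The triangle inequality gives $B_{2n}(P_I\Sigma P_I)\le2n\beta_n$, and $2/(1-4/\pi^2)<4$.

**Lower bound.** Let $I$ attain $\beta_n$, let $y$ be its midpoint, and let $z=\sum z_\nu e_\nu$ be a unit top eigenvector of $P_I\Sigma P_I$. Then

$$\|\Phi_n(\Sigma)\|_2\ge\|\Phi_n(P_I\Sigma P_I)\|_2\ge\beta_n\|\Phi_n(zz^*)\|_2.$$

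Put $j_0=(n+1)/2$ and test against the unit vector $\sum z_\nu e^{ij_0\omega_\nu}e_\nu$. Taking real parts gives

$$\|\Phi_n(zz^*)\|_2\ge\frac1n\sum_j\Big|\sum_\nu|z_\nu|^2e^{i(j-j_0)(\omega_\nu-y)}\Big|^2\ge\frac1n\sum_j\cos^2\frac{\pi(j-j_0)}n=\frac12.\qquad∎$$

### A.4 The Staircase Profile

Let $K_n$ be the positive semidefinite matrix with entries $\frac1n\sum_{j\le n}e^{ij(\omega_\nu-\omega_{\nu'})}$. Its diagonal entries are one. In the eigenbasis, $\Phi_n(\Sigma)$ is the entrywise product $K_n\circ\Sigma$.

For a finite set $\Omega\subset\mathbb R$, put

$$B_L[\Omega]=\max_{\|z\|_2=1}\sum_{j=1}^L\Big|\sum_{\omega\in\Omega}z_\omega e^{ij\omega}\Big|^2.$$

This quantity is monotone in $\Omega$. It is unchanged by translating or reflecting $\Omega$, or by shifting all $j$ by the same real number.

For $\Omega=\{\pm\theta_k\}$ we have $B_n[\Omega]=n\|K_n\|_2$. Also $B_L[\Omega\cap I]=B_L(P_I\Sigma_0P_I)$, where $\Sigma_0$ has all entries one in the eigenbasis. So Lemma 4 applies to $B_n[\Omega]$.

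*Proof of Theorem 4.* **The extremal cloud.** By (3), the largest diagonal entry of $\Sigma$ in the eigenbasis is $1/s_\infty$. The Schur product theorem gives $(\|K_n\|_2I-K_n)\circ\Sigma\succeq0$. Hence

$$\frac1{s_\infty}\le\|K_n\circ\Sigma\|_2\le\frac{\|K_n\|_2}{s_\infty}.$$

For the all-ones matrix $X$, we have $K_n\circ\Sigma=DK_nD^*/d$ with $D$ diagonal and unitary, and $s_\infty=d$. So the right inequality is an equality, and the minimum in the theorem is $1/\|K_n\|_2$.

To evaluate this norm, set

$$t=\frac nN,\qquad\eta=\frac{2\ln\theta}d,\qquad\varepsilon=(n\theta_{\min})^{-1/5},\qquad H=\frac1{\varepsilon^2n}=\varepsilon^3\theta_{\min}.$$

Then $N=2\pi/(\eta\theta_{\min})$, and $\varepsilon$ is below a small absolute constant. Let $\ell=\lceil\varepsilon n\rceil$ and $n'=n+\ell\le(1+2\varepsilon)n$.

**Straightening a run of frequencies.** Moving each point of a set by at most $\Delta$ changes $B_L$ by a factor of at most $e^{2L\Delta}$. To see this, let $\Delta_\omega$ be the displacement of $\omega$ and expand $e^{ij\Delta_\omega}$ in its power series. The term of order $m$ has $\ell_2$ norm at most $(L\Delta)^m\sqrt{B_L}/m!$, and the triangle inequality gives the claim.

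Call $\{\omega e^{h\eta}:0\le h<M\}$ a *run* if $\omega\ge\theta_{\min}$ and its diameter is at most $2H$. Put $\delta=\eta\omega$. From $y-\ln(1+y)\le y^2/2$ for $y\ge0$, we get

$$0\le\omega e^{h\eta}-\omega-h\delta\le\frac\omega2(e^{h\eta}-1)^2\le\frac{2H^2}{\theta_{\min}}=\frac{2\varepsilon}n.$$

So for $L\le n'$ we may replace the run by $\{h\delta:0\le h<M\}$, at the cost of a factor $1+O(\varepsilon)$.

**From sums to integrals.** Let $q(x)=\sum_{h<M}z_he^{ih\delta x}$. Averaging over real shifts of $j$ shows that $\int_0^L|q|^2\le B_L[\{h\delta\}]\,\|z\|_2^2$.

Conversely, $q(j)=\int_{j-1/2}^{j+1/2}\tilde q$, where $\tilde q$ has coefficients $z_h\frac{h\delta/2}{\sin(h\delta/2)}=z_h(1+O(H^2))$. So $\sum_{j=1}^L|q(j)|^2\le\int_{1/2}^{L+1/2}|\tilde q|^2$. Together these give, for $L\le n'$,

$$B_L[\text{run}]=(1+O(\varepsilon))\max_{\|z\|_2=1}\int_0^L|q(x)|^2dx.\tag{10}$$

The maximum is the same for every interval of length $L$. The function $q$ has period $T=2\pi/\delta\le N$, and for unit $z$ the integral of $|q|^2$ over a period is $T$.

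**Upper bound.** An interval of length $2H<2\theta_{\min}$ meets $\{\pm\theta_k\}$ in a run, in a reflected run, or not at all. For a run we have $n'/T\ge t$, so

$$\int_0^{n'}|q|^2\le T\lceil n'/T\rceil\le\frac{n'}{S(t)}.$$

Since $\ell H\ge1/\varepsilon$, Lemma 4 and (10) give $\|K_n\|_2\le(1+O(\varepsilon))/S(t)$.

**Lower bound.** If $t\ge1/(8\varepsilon)$, then $S(t)\ge1-8\varepsilon$, and the bound $\|K_n\|_2\ge1$ suffices. So assume $t<1/(8\varepsilon)$. Then $\eta=2\pi t\varepsilon^5\le\varepsilon^4$.

Write $S(t)=\tau/J$, where $(\tau,J)$ is either $(t,\lceil t\rceil)$ or $(\lceil t\rceil,\lceil t\rceil+1)$. Use the first pair when $t\le1/2$. In all cases $J-1\le\tau$ and $t\le\tau\le2t$.

Let $\omega$ be the least number $\theta_{\min}e^{h\eta}$, with $h\ge0$ an integer, for which $T=2\pi/(\eta\omega)$ is at most $(1-2\varepsilon)n/\tau$. The choice $h=0$ fails, so minimality gives

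$$(1-3\varepsilon)\frac n\tau\le T\le(1-2\varepsilon)\frac n\tau.$$

In particular, $\omega\le2\theta_{\min}/(1-3\varepsilon)$ and $T>2\varepsilon n$.

Take $M=\lceil H/\delta\rceil$. Then $(M-1)\eta\le H/\omega\le\varepsilon^3$, so the points $\omega e^{h\eta}$ with $0\le h<M$ form a run. They are at most $3\theta_{\min}\le1$, so they all belong to the schedule.

Choose $q(x)=g_M(\delta x)$. Since $M\delta\varepsilon n\ge1/\varepsilon$, inequality (9) gives

$$\int_{hT-\varepsilon n}^{hT+\varepsilon n}|q|^2\ge(1-2\varepsilon)T\qquad(h\in\mathbb Z).$$

For $0\le h<J$ these intervals are disjoint, and they fit in an interval of length $(J-1)T+2\varepsilon n\le n$. By (10) and monotonicity,

$$n\|K_n\|_2\ge(1-O(\varepsilon))JT\ge(1-O(\varepsilon))\frac n{S(t)}.\qquad∎$$

### A.5 Standard RoPE and RoPE-ID

*Proof of Corollary 1.* Let $\psi_\omega=n^{-1/2}(e^{ij\omega})_{j\le n}$. As in A.4, for any schedule,

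$$\frac d{\mathrm{srank}(\mathcal R(X))}=\|K_n\|_2=\Big\|\sum_\nu\psi_{\omega_\nu}\psi_{\omega_\nu}^*\Big\|_2.$$

The upper bound in the proof of Theorem 3 applies to restrictions of $\Sigma_0$. It shows that any part of this sum has norm at most four times the largest number of its frequencies in an interval of length $2\pi/n$.

**Standard RoPE.** The number of signed frequencies with $|\omega|\le1/n$ is $m=d(1-\ln n/\ln\theta)_++O(1)$. An interval of length $2\pi/n$ contains at most $2(1+\ln(1+2\pi)/\eta)$ of the others. Hence $\|K_n\|_2\le m+O(1+1/\eta)$.

For $|\omega|\le1/n$ we have $|\langle\psi_\omega,\psi_0\rangle|^2\ge1-(n\omega)^2$. Testing against $\psi_0$ and summing a geometric series gives

$$\|K_n\|_2\ge m-\frac2{1-e^{-2\eta}}=m-O(1+1/\eta).$$

Dividing by $d$ proves (a).

**RoPE-ID.** There are $64$ zero frequencies. The others are $\pm(4\pi/4096)\lambda^h$ for $0\le h\le31$, where $\lambda=64^{1/31}$.

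Let $n\ge4096$. Since $\lambda^4>3/2$, an interval of length $2\pi/n$ holds at most four nonzero frequencies. Their Gram matrix therefore has norm at most $16$. Also,

$$\sum_{\omega\ne0}|\langle\psi_\omega,\psi_0\rangle|^2\le\sum_{\omega\ne0}\frac1{n^2\sin^2(\omega/2)}\le\frac{2\cdot1.01}{(2\pi)^2(1-\lambda^{-2})}<\frac14.$$

Now $\|K_n\|_2$ is the norm of the Gram matrix of $8\psi_0$ together with the $\psi_\omega$ for $\omega\ne0$. Bounding its blocks by their norms gives

$$64\le\|K_n\|_2\le\left\|\begin{pmatrix}64&4\\4&16\end{pmatrix}\right\|_2<64.4.$$

Since $128/64.4>1.98$, this proves (b). ∎
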